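# The squared χ² distance between clusterings is within 9/8 of a metric

Claude

*Autonomous unpublished manuscript*

**Abstract** The χ² distance between clusterings is a Euclidean distance, yet it is its *square* that is locally equivalent to the Misclassification Error metric. We ask how far this square is from being a metric itself. It violates the triangle inequality, but we prove that it is within a factor 9/8 of a metric on the whole space of clusterings, and that 9/8 is the best constant. No condition is placed on the number of points, the numbers of clusters or their sizes. Equivalently, the squared distance between the ends of a chain of clusterings is at most 9/8 times the sum of the squared steps, however many steps there are. We also show that the angles formed by three clusterings have supremum arccos(−1/8) ≈ 97.2°, and that the squared distance is within a factor 2 of an explicit $\ell_1$ metric. In statistical terms, the results are sharp transitivity bounds for Pearson's measure of association and for Cramér's $V$.

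**Keywords** Clustering · Comparing partitions · χ² distance · Triangle inequality · Cramér's $V$ · Convexity

## 1 Introduction and motivation

### 1.1 Why study the square of a distance?

Many arguments about clustering proceed by small modifications. An algorithm performs one more iteration, a parameter is perturbed, or an observation is corrupted. One bounds the effect of each modification and adds up the bounds. The last step needs a triangle inequality.

The χ² distance $d_{\chi^2}$ is well suited to K-means and spectral clustering, because it compares the projection matrices in which their objectives are linear. The quantity that is computed and bounded in these settings is the square $d^2_{\chi^2}$. Squared Euclidean distances add up badly: $N$ steps of squared length $\varepsilon$ can cover a squared distance of $N^2\varepsilon$.

Meilă (2012) found that, for nearby clusterings, $d^2_{\chi^2}$ is comparable to the Misclassification Error distance $d_{ME}$. The latter is a metric, so it accumulates linearly. The comparison deteriorates when the clusters have unequal sizes. This raises the question of the present paper. Does $d^2_{\chi^2}$ behave like a metric everywhere, including where it no longer resembles $d_{ME}$?

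### 1.2 What is known

The distance goes back to Hubert and Arabie (1985). It was used as a loss for learning to cluster by Bach and Jordan (2006) and by Lajugie et al. (2013).

The closest earlier results are Theorems 9 and 19 of Meilă (2012). Suppose two clusterings have the same number $K$ of clusters, and let $p_{min},p_{max}$ be the extreme cluster proportions of the first. Then

$$\frac{d_{ME}}{p_{max}}\le d^2_{\chi^2}\le \frac{2\,d_{ME}}{p_{min}},$$

where the left inequality is proved for $d^2_{\chi^2}\le p_{min}/p_{max}$. The two sides differ by the factor $2p_{max}/p_{min}$, and Example 20 of that paper shows that no universal factor can replace it. For nearby segmentations of an interval there is a similar comparison with the Hausdorff distance, with factor $18Kp_{max}/p_{min}$ (Garreau and Arlot 2018, Proposition 3.1, where it is credited to Lajugie et al.).

For two clusters, $d^2_{\chi^2}=1-r^2$, where $r$ is the correlation of two binary variables. It is known that $\sqrt{1-r^2}$ satisfies the triangle inequality for arbitrary real variables (van Dongen and Enright 2012). Gower and Legendre (1986) and Gösgens et al. (2021) examine which association coefficients and clustering indices yield exact metrics. We know of no earlier comparison of $d^2_{\chi^2}$ with a metric that is uniform over all clusterings.

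### 1.3 Equivalence to a metric, and a summary of the results

From now on we write $\delta=d^2_{\chi^2}$. We say that $\delta$ is *within $\beta$ of a metric* if some metric $\rho$ satisfies $\rho\le\delta\le\beta\rho$. Fagin et al. (2003) showed that such a property amounts to a relaxed triangle inequality for chains of every length, with a single constant. They also showed that a relaxed inequality for triangles alone is not enough.

The table lists our results. All of them hold for arbitrary clusterings.

| Section | Relation | Sharp? | Proof approach |
|---|---|---|---|
| 3 (Theorem 5) | $\delta(X_0,X_N)\le\frac98\sum_i\delta(X_{i-1},X_i)$ | yes | potential function, convexity |
| 3 (Corollary 12) | $\rho\le\delta\le\frac98\rho$, with $\rho$ a metric | yes | Theorem 5 |
| 4 (Theorem 13) | all angles are at most $\arccos(-\frac18)$ | yes | Cauchy–Schwarz in each cluster |
| 4 (Corollary 16) | $\log(1+\lambda\delta)$ is a metric for $\lambda\ge1$ | yes | Theorem 13 |
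| 5 (Theorem 17) | $d_J\le\delta\le2d_J$, with $d_J$ an $\ell_1$ metric | for this $d_J$ | random ordering of the points |

Section 6 gives consequences for random variables and for stability.

## 2 Definitions and representation

A *clustering* $X$ is a partition of $[n]=\{1,\dots,n\}$ into non-empty sets, called *clusters*. Their number is $K_X$. We write $|S|$ for the size of a set $S$, and $t_+=\max(t,0)$.

**Definition 1** For two clusterings $X,Y$, let

$$\chi^2(X,Y)=\sum_{A\in X}\sum_{B\in Y}\frac{|A\cap B|^2}{|A|\,|B|},\qquad \delta(X,Y)=\frac{K_X+K_Y}{2}-\chi^2(X,Y).$$

*Representing clusterings as projections* Let $P_X=\sum_{A\in X}\mathbf 1_A\mathbf 1_A^T/|A|$. This is the orthogonal projection onto the vectors that are constant on each cluster of $X$.

**Lemma 2** (Bach and Jordan 2006) $\delta(X,Y)=\frac12\|P_X-P_Y\|_F^2$.

*Proof* Expand the square, using $\operatorname{trace}P_X^2=K_X$ and $\operatorname{trace}P_XP_Y=\chi^2(X,Y)$. □

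In particular $\delta(X,Y)>0$ when $X\ne Y$. The angle at $Y$ of a triangle $X,Y,Z$ will mean the Euclidean angle between $P_X-P_Y$ and $P_Z-P_Y$.

*Distributing the distance over the points* The main proof follows one cluster at a time. It uses a directed form of $\delta$, and the share of it that belongs to a given set.

**Definition 3** Let $q(Y,Z)=K_Y-\chi^2(Y,Z)$. For $A\subseteq[n]$, let

$$q_A(Y,Z)=\sum_{B\in Y}\sum_{C\in Z}\frac{|A\cap B\cap C|}{|B|}\left(1-\frac{|B\cap C|}{|C|}\right).$$

**Lemma 4** *For any clusterings $X,Y,Z$:*

1. $\delta(Y,Z)=\frac12[q(Y,Z)+q(Z,Y)]$.
2. $\sum_{A\in X}q_A(Y,Z)=q(Y,Z)$.
3. *If $A\in X$, then* $q_A(X,Z)=1-\sum_{C\in Z}\frac{|A\cap C|^2}{|A||C|}$.

*Proof* Part 1 follows from the definitions. For part 2, use $\sum_A|A\cap B\cap C|=|B\cap C|$. In part 3, only $B=A$ contributes. □

## 3 Short chains have close endpoints

The main result bounds the distance between the ends of a chain. It does so separately for every cluster of the first clustering.

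**Theorem 5** *Let $X_0,\dots,X_N$ be any clusterings of $[n]$. For every $A\in X_0$,*

$$q_A(X_0,X_N)\le\frac98\sum_{i=1}^Nq_A(X_{i-1},X_i).\tag{3.1}$$

*The same inequality holds with $q$ in place of $q_A$, and*

$$\delta(X_0,X_N)\le\frac98\sum_{i=1}^N\delta(X_{i-1},X_i).\tag{3.2}$$

Two steps and two clusters already force the constant.

*Example 6* Let $X,Y,Z$ separate the sets $\{1,2\}$, $\{1,2,3\}$ and $\{2,3\}$, respectively, from their complements. For $n\ge4$,

$$\delta(X,Y)=\delta(Y,Z)=\frac{n}{3(n-2)},\qquad\delta(X,Z)=\frac{n(3n-8)}{4(n-2)^2},$$

and so

$$\frac{\delta(X,Z)}{\delta(X,Y)+\delta(Y,Z)}=\frac98-\frac{3}{4(n-2)}.$$

The triangle inequality fails for every $n\ge9$, and the ratio tends to $9/8$. Adding new points as common singleton clusters gives the same limit for any number $K\ge2$ of clusters.

*Geometric ideas* Project the unit vector in the direction $\mathbf 1_A$ by each $P_{X_i}$. The squared length of the projection starts at 1 and ends at $1-q_A(X_0,X_N)$. Call $q_A(X_{i-1},X_i)$ the *cost* of step $i$.

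The theorem would follow if no step lowered the squared length by more than $9/8$ times its cost. This is false. When a large cluster holds most of $A$, removing points of $A$ from it can lower the squared length by nearly twice the cost. However, the chain has to pay to reach such a position. We therefore subtract a correction from each cluster that holds more than half of $A$. The corrected quantity obeys the desired bound at every step.

*Proof outline* Fix $A$. All the quantities in Sect. 2 are ratios of sizes, so we may measure sizes in units of $|A|$. Thus $|A|=1$ throughout the proof. A set $B$ is described by its *mass* $m=|B\cap A|\in[0,1]$ and its *excess* $e=|B\setminus A|\ge0$. Define

$$k(m,e)=\frac{8m^2-D(m)\min(e,2)}{m+e},\qquad D(m)=\big((2m-1)_+\big)^2,\tag{3.3}$$

with $k(0,0)=0$. The *potential* of a clustering is

$$\Phi(Y)=\sum_{B\in Y}k(|B\cap A|,|B\setminus A|).$$

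We will prove that, for all $Y,Z$,

$$\Phi(Y)-\Phi(Z)\le9\,q_A(Y,Z).\tag{3.4}$$

In Example 6, with $A=\{1,2\}$ and $n\to\infty$, the potentials are $8,5,2$ and each step costs $1/3$.

To pass from $Y$ to $Z$, we split each $B\in Y$ into the pieces $B\cap C$, and then merge the pieces into the clusters $C\in Z$. In between, each piece keeps its own mass but is evaluated as if it had the size of its destination $C$. Lemma 7 deals with merging. Lemmas 8–10 deal with the extreme cases of splitting, and Lemma 11 puts them together.

**Lemma 7** *Let $m_j\ge0$ and $m=\sum_jm_j\le1$. For any positive $c\ge m$,*

$$\sum_jk(m_j,c-m_j)\le k(m,c-m).$$

*Proof* Let $E=\min(c-m,2)$ and $H(s)=8s^2-E\,D(s)$. Since $E\le2$, the function $H$ is convex. As $H(0)=0$, it is superadditive. Also $\min(c-m_j,2)\ge E$. Therefore

$$\sum_jk(m_j,c-m_j)\le\frac1c\sum_jH(m_j)\le\frac{H(m)}c=k(m,c-m).\qquad\square$$

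We will use two identities, both checked by expanding:

$$\frac{8s^2-(2s-1)^2e}{s+e}=(8-4e)s-1+\frac{(2e-1)^2s}{s+e},\tag{3.5}$$

$$(8-4e)(1+e)+(2e-1)^2=9.\tag{3.6}$$

For $e\le2$, the expression (3.5) is at most $k(s,e)$, with equality when $s\ge\frac12$. The next lemma bounds the effect of removing mass from a cluster.

**Lemma 8** *Let $0\le e\le2$, $\frac12\le m\le1$ and $0\le m'\le m$. Then*

$$k(m,e)-k(m',e)\le\frac{9(m-m')}{m+e}.$$

*If $m'\ge\frac12$, the denominator $m+e$ can be replaced by $1+e$.*

*Proof* The case $e=0$ is clear, since $k(s,0)=8s$. For $e>0$, (3.5) gives

$$k(m,e)-k(m',e)\le(m-m')\left[8-4e+\frac{e(2e-1)^2}{(m+e)(m'+e)}\right].$$

We have $m+e\le1+e$ and $e\le m'+e$. Hence, by (3.6), the bracket times $m+e$ is at most 9.

If $m'\ge\frac12$, then $(m+e)(m'+e)\ge(e+\frac12)^2\ge e(1+e)$. By (3.6) again, the bracket times $1+e$ is at most 9. □

Next, splitting a cluster of excess at most 2 does not lower the potential.

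**Lemma 9** *Let $m_j,e_j\ge0$ with $m_j+e_j>0$. If $m=\sum_jm_j\le1$ and $\sum_je_j\le e\le2$, then*

$$k(m,e)\le\sum_jk(m_j,e_j).$$

*Proof* We may assume $m>0$. By the Cauchy–Schwarz inequality,

$$\frac{8m^2}{m+e}\le\sum_j\frac{8m_j^2}{m_j+e_j}.$$

It remains to compare the subtracted terms. At most one $D(m_j)$ is non-zero, say $D(m_1)$. The function $D(s)/s$ is non-decreasing, and

$$\frac{e}{m+e}\ge\frac{e_1}{m+e_1}\ge\frac{m_1}{m}\cdot\frac{e_1}{m_1+e_1}.$$

Hence $D(m)\,e/(m+e)\ge D(m_1)\,e_1/(m_1+e_1)$. □

The last extreme case comes from the corner of $\min(e,2)$. One piece has mass $m_1\ge\frac12$, and its excess is raised from $e_1$ to 2. The other pieces have total mass $\mu$ and total size $\omega$.

**Lemma 10** *Let $m_1\ge\frac12$, $0\le\mu\le\omega$ and $m=m_1+\mu\le1$. Let $e_1\ge0$ and $e_1+\omega-\mu\le e\le2$. Then*

$$k(m,e)\le k(m_1,2)+\frac{9m_1(2-e_1)}{(1+e)(m_1+2)}+\frac{8\mu^2}{\omega},\tag{3.7}$$

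*where $\mu^2/\omega$ is read as 0 if $\mu=0$.*

*Proof* Set

$$\alpha=\frac{m_1}{m_1+2}\ge\frac15,\qquad\nu=1-m\le\frac12,\qquad\psi=\frac{(2e-1)^2m}{m+e}.$$

Add 1 to both sides of (3.7) and multiply by $1+e$. By (3.5) and (3.6), the left side becomes $9m+\nu\psi$. Since $k(m_1,2)=9\alpha-1$ and $e-e_1\ge\omega-\mu$, the right side becomes at least

$$9\alpha(3+\omega-\mu)+\frac{8\mu^2(1+e)}{\omega}.$$

Now $3\alpha=m_1+\alpha(1-m_1)$ and $1-m_1-\mu=\nu$. So it suffices to prove

$$9\mu+\nu(\psi-9\alpha)\le9\alpha\omega+\frac{8\mu^2(1+e)}{\omega}.\tag{3.8}$$

*Case $1\le e\le2$.* On this interval $\psi$ increases with $e$, so

$$\psi-9\alpha\le\frac{9m}{m+2}-\frac{9m_1}{m_1+2}=\frac{18\mu}{(m+2)(m_1+2)}\le3\mu.$$

The left side of (3.8) is therefore at most $\frac{21}2\mu$. By the arithmetic–geometric mean inequality, the right side is at least $24\sqrt\alpha\,\mu\ge\frac{24}{\sqrt5}\mu\ge\frac{21}2\mu$.

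*Case $0\le e\le1$.* Here $\psi\le1$, so $\psi-9\alpha\le-\frac45$. Put $x=1-\mu\in[m_1,1]$, so that $\nu=x-m_1$ and $1+e\ge x+\omega$. The right side of (3.8) is at least

$$8\mu^2+9\alpha\omega+\frac{8\mu^2x}{\omega}\ge8\mu^2+12\mu\sqrt{2\alpha x}.$$

It is thus enough to show that

$$(1-x)(1+8x)\le12(1-x)\sqrt{\frac{2xm_1}{m_1+2}}+\frac45(x-m_1)\tag{3.9}$$

for $\frac12\le m_1\le x\le1$. For fixed $x$ the right side is concave in $m_1$, so we check the two endpoints.

For $m_1=x$, (3.9) follows from $(1+8x)^2(x+2)\le288x^2$. This holds because

$$\frac{(1+8x)^2(x+2)}{x^2}=64x+144+\frac{33}x+\frac2{x^2}\le64+144+66+8=282.$$

For $m_1=\frac12$, we use $12\sqrt{2x/5}\ge3+\frac92x$. This is true at $x=\frac12$ and $x=1$, hence between them by concavity. Then (3.9) follows from $(1-x)(\frac72x-2)\le\frac45x-\frac25$, which is equivalent to $35x^2-47x+16\ge0$. This quadratic has discriminant $-31$, so it is positive. □

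We can now treat an arbitrary split, in which piece $j$ is sent to a cluster of size $c_j$.

**Lemma 11** *Let $m_j,e_j\ge0$, $w_j=m_j+e_j>0$ and $c_j\ge w_j$. Let $m=\sum_jm_j\le1$, $e=\sum_je_j$ and $b=m+e$. Then*

$$k(m,e)\le\sum_j\left[k(m_j,c_j-m_j)+\frac{9m_j}{b}\left(1-\frac{w_j}{c_j}\right)\right].\tag{3.10}$$

*Proof* View the $j$-th term as a function of $t=1/c_j$, extended by continuity to $[0,1/w_j]$. We have

$$k(m_j,c_j-m_j)=8m_j^2t-D(m_j)\min(1-m_jt,\,2t).\tag{3.11}$$

Call piece $j$ *kept* if $t=1/w_j$, and *discarded* if $t=0$.

*Case 1: $m\le\frac12$ or $e\ge2$.* Let $G(s)=8s^2-2D(s)$. This equals $8s^2$ for $s\le\frac12$ and $8s-2$ for $s\ge\frac12$. So $G$ is 8-Lipschitz, and $G(s)/s^2$ is non-increasing.

In this case $k(m,e)=G(m)/b$, while $k(m_j,c_j-m_j)\ge G(m_j)/c_j$. After substituting these lower bounds, each term is affine in its own $t$. We may therefore assume that every piece is kept or discarded. Let $m'$ be the total mass kept. If $m'>0$, the Cauchy–Schwarz inequality gives

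$$\sum_{j\text{ kept}}\frac{G(m_j)}{w_j}\ge\frac{G(m')}{m'^2}\sum_{j\text{ kept}}\frac{m_j^2}{w_j}\ge\frac{G(m')}b.$$

The final bound is trivial if $m'=0$. The discarded pieces contribute $9(m-m')/b$, and $G(m')+9(m-m')\ge G(m)$.

*Case 2: $m>\frac12$ and $e<2$.* By (3.11), the $j$-th term is affine in $t$ if $m_j\le\frac12$. Otherwise it is piecewise affine, with one corner at $t=1/(m_j+2)$. Call a piece at this corner *padded*. Minimizing each term, we may assume that every piece is kept, discarded or padded. At most one is padded, because $m\le1$.

Suppose that no piece is padded, and let $m'$ be the mass kept. By Lemma 9, the right side of (3.10) is at least $k(m',e)+9(m-m')/b$. By Lemma 8, this is at least $k(m,e)$.

Suppose that piece 1 is padded. Let the kept pieces have total mass $\mu$ and total size $\omega$, and put $m'=m_1+\mu>\frac12$. Each kept piece has $m_j<\frac12$, so together they contribute $\sum_{j\text{ kept}}8m_j^2/w_j\ge8\mu^2/\omega$. Since $b\le1+e$, the right side of (3.10) is at least

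$$k(m_1,2)+\frac{9m_1(2-e_1)}{(1+e)(m_1+2)}+\frac{8\mu^2}{\omega}+\frac{9(m-m')}{1+e}.$$

By Lemma 10, the first three terms sum to at least $k(m',e)$. The second part of Lemma 8 completes the proof. □

*Proof of Theorem 5* Let $Y,Z$ be clusterings, and write $m_{BC}=|A\cap B\cap C|$. Apply Lemma 11 to each $B\in Y$, with the non-empty sets $B\cap C$ as pieces and with $c_j=|C|$. Summing over $B$ gives

$$\Phi(Y)\le\sum_{C\in Z}\sum_{B\in Y}k(m_{BC},|C|-m_{BC})+9\,q_A(Y,Z).$$

By Lemma 7, the double sum is at most $\Phi(Z)$. This proves (3.4).

Since $A\in X_0$, we have $\Phi(X_0)=k(1,0)=8$. Since $k(m,e)\le8m^2/(m+e)$, part 3 of Lemma 4 gives $\Phi(X_N)\le8[1-q_A(X_0,X_N)]$. Adding (3.4) along the chain, we obtain

$$8\,q_A(X_0,X_N)\le\Phi(X_0)-\Phi(X_N)\le9\sum_{i=1}^Nq_A(X_{i-1},X_i),$$

which is (3.1). Summing over $A\in X_0$ gives the inequality for $q$. Averaging it with the inequality for the reversed chain gives (3.2). □

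**Corollary 12** *Let $\rho(X,Y)$ be the minimum of $\sum_i\delta(X_{i-1},X_i)$ over all chains of clusterings from $X$ to $Y$. Then $\rho$ is a metric and*

$$\rho\le\delta\le\tfrac98\,\rho.$$

*If $\delta$ is within $\beta$ of any metric on the clusterings of $[n]$, with $n\ge4$, then $\beta\ge\frac98-\frac3{4(n-2)}$.*

*Proof* Reversing and concatenating chains gives symmetry and the triangle inequality. The one-step chain gives $\rho\le\delta$. Theorem 5 gives $\delta\le\frac98\rho$, which also shows that $\rho$ separates distinct clusterings.

If a metric $d$ satisfies $d\le\delta\le\beta d$, then $\delta(X,Z)\le\beta[\delta(X,Y)+\delta(Y,Z)]$. The lower bound now follows from Example 6. □

## 4 No triangle of clusterings is very obtuse

For three clusterings we can say more precisely how the triangle inequality fails. Define the *defect*

$$\Delta=\delta(X,Z)-\delta(X,Y)-\delta(Y,Z).$$

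**Theorem 13** *Let $X,Y,Z$ be any clusterings, and let $\delta_1=\delta(X,Y)$ and $\delta_2=\delta(Y,Z)$. Then*

$$\Delta\le\min\left\{\delta_1\delta_2,\ \tfrac14\sqrt{\delta_1\delta_2}\right\}.$$

*In particular, no angle of a triangle of clusterings exceeds $\arccos(-\frac18)$.*

Neither coefficient can be lowered.

*Example 14* Let $X,Y,Z$ separate $\{1,\dots,j-1\}$, $\{1,\dots,j\}$ and $\{2,\dots,j\}$ from their complements, where $j\ge3$. As $n\to\infty$,

$$\delta_1=\delta_2\to\frac1j,\qquad\Delta\to\frac{j-2}{j(j-1)^2}.$$

For $j=3$, the limit of $\Delta/\sqrt{\delta_1\delta_2}$ is $\frac14$. For large $j$, the limit of $\Delta/(\delta_1\delta_2)$ approaches 1.

*Proof outline* We bound $\Delta$ by a sum over the clusters $B$ of the middle clustering $Y$. Fix $B$. For a point $p\in A\cap B\cap C$, with $A\in X$ and $C\in Z$, define

$$f(p)=f_A=\frac{|A\cap B|}{|A|},\qquad g(p)=g_C=\frac{|B\cap C|}{|C|}.$$

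Let $E_B$ denote the average over $B$, and put

$$x_B=\max_Bf-E_Bf,\qquad z_B=\max_Bg-E_Bg,\qquad T_B=\sum_{A,C}\frac{|A\cap B\cap C|^2}{|A||C|}.$$

**Lemma 15** $\;E_Bf+E_Bg-1-T_B\le\min\{x_Bz_B,\ \frac14\sqrt{x_Bz_B}\}$.

*Proof* We have $\sum_A|A|f_A^2=|B|\,E_Bf$, and likewise for $g$. By the Cauchy–Schwarz inequality,

$$\big(|B|\,E_B(fg)\big)^2=\Big(\sum_{A,C}|A\cap B\cap C|\,f_Ag_C\Big)^2\le T_B\,|B|^2\,(E_Bf)(E_Bg).$$

Let $u=\max_Bf$ and $v=\max_Bg$. Write $E_Bf=us$ and $E_Bg=vt$, so that $u,v,s,t\in(0,1]$, and let $w=(s+t-1)_+$. Averaging $(u-f)(v-g)\ge0$ and $fg\ge0$ gives $E_B(fg)\ge uvw$. Hence $T_B\ge uv\,w^2/(st)$.

Next, $us+vt-1\le uvw$. Indeed, both sides are affine in each of $u$ and $v$, and the inequality holds at the four corners of $[0,1]^2$. So the left side in the lemma is at most $uv\,w\,(1-w/(st))$. This settles the case $w=0$.

If $w>0$, let $r=\sqrt{(1-s)(1-t)}$. Then $st=w+r^2$, and our bound equals $uv\,wr^2/(w+r^2)$. This is at most $uvr^2=x_Bz_B$. Moreover $w\le1-2r$, so

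$$\frac{wr^2}{w+r^2}\le\frac{(1-2r)r^2}{(1-r)^2}\le\frac r4,$$

where the last step is equivalent to $r(1-3r)^2\ge0$. Finally, $uvr\le\sqrt{uv}\,r=\sqrt{x_Bz_B}$. □

*Proof of Theorem 13* By Definition 1,

$$\chi^2(X,Y)=\sum_BE_Bf,\qquad\chi^2(Y,Z)=\sum_BE_Bg,\qquad\chi^2(X,Z)\ge\sum_BT_B.$$

Therefore

$$\Delta=\chi^2(X,Y)+\chi^2(Y,Z)-K_Y-\chi^2(X,Z)\le\sum_B\big(E_Bf+E_Bg-1-T_B\big).$$

The number $\max_Bf$ is at most 1 and at most $\sum_A|A\cap B|/|A|$. Its sum over $B$ is thus at most $\min(K_X,K_Y)$, which gives $\sum_Bx_B\le\delta_1$. In the same way, $\sum_Bz_B\le\delta_2$. Hence $\sum_Bx_Bz_B\le\delta_1\delta_2$ and $\sum_B\sqrt{x_Bz_B}\le\sqrt{\delta_1\delta_2}$, and Lemma 15 gives the bound on $\Delta$.

By Lemma 2, the cosine of the angle at $Y$ is $-\Delta/(2\sqrt{\delta_1\delta_2})\ge-\frac18$. □

**Corollary 16** *Let $\lambda>0$. Then $\log(1+\lambda\delta)$ is a metric for every $n$ if and only if $\lambda\ge1$. Consequently, the metric of Corollary 12 satisfies*

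$$\rho\le\delta\le\min\left\{\tfrac98\rho,\ \exp(\rho)-1\right\}.$$

*Proof* The triangle inequality for $\log(1+\lambda\delta)$ is equivalent to $\Delta\le\lambda\delta_1\delta_2$. The first claim follows from Theorem 13 and Example 14. Taking $\lambda=1$ along a shortest chain gives $\log(1+\delta)\le\rho$. □

Thus $\delta/\rho$ tends to 1 at small distances, uniformly in the numbers and sizes of the clusters.

## 5 The relation between $\delta$ and $\ell_1$

The metric $\rho$ is defined by a minimization. If one accepts the constant 2, there is a metric with a closed form, which moreover embeds in $\ell_1$. Let

$$d_J(X,Y)=\frac{K_X+K_Y}2-\sum_{A\in X}\sum_{B\in Y}\frac{|A\cap B|}{|A\cup B|}.$$

This sum of Jaccard coefficients was used, with another normalization, as a similarity index by Torres et al. (2009). The embedding below uses the min-wise hashing of Broder (1997); see Charikar (2002) for the general connection between such hashing and $\ell_1$.

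**Theorem 17** *The function $d_J$ is a metric, it embeds isometrically in $\ell_1$, and*

$$d_J\le\delta\le2\,d_J.$$

*Example 18* Let $X$ and $Y$ be the rows and the columns of a $K\times K$ grid, with $K\ge2$. Then $\delta=K-1$ and $d_J=K(K-1)/(2K-1)$, so $\delta/d_J=2-1/K$.

*Proof of Theorem 17* Order $[n]$ uniformly at random, and let $L_X$ consist of the first point of each cluster of $X$. Clusters $A$ and $B$ have the same first point exactly when the first point of $A\cup B$ lies in $A\cap B$. This has probability $J=|A\cap B|/|A\cup B|$. Hence

$$d_J(X,Y)=\tfrac12\,\mathbb E\,\|\mathbf 1_{L_X}-\mathbf 1_{L_Y}\|_1,$$

which is an $\ell_1$ distance.

For intersecting clusters $A,B$, let $s$ be the mean and $p$ the product of the numbers $|A\cap B|/|A|$ and $|A\cap B|/|B|$. Then $J=p/(2s-p)$, with $0<2s-p\le1$ and $p\le s^2\le s$. Over all intersecting pairs, $\sum s=(K_X+K_Y)/2$. Therefore

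$$\delta=\sum(s-p),\qquad d_J=\sum(s-J).$$

Since $J\ge p$, we get $d_J\le\delta$. For the other inequality,

$$2(s-J)-(s-p)=\frac{2(s^2-p)+p(s-p)}{2s-p}\ge0.$$

In particular, $d_J$ separates distinct clusterings. □

## 6 Concluding remarks

For general projection matrices, the best constant in (3.2) is the number of steps $N$. For the projections that represent clusterings it is $9/8$, for every $N\ge2$. So if one modification of an algorithm's input moves its output by at most $\varepsilon$ in $\delta$, then $N$ arbitrary modifications move it by at most $\frac98N\varepsilon$. The Euclidean bound is $N^2\varepsilon$. Likewise, on any given collection of clusterings, an all-pairs shortest path computation turns the matrix of values of $\delta$ into a metric while lowering no entry by more than one ninth.

The square is the highest power of $d_{\chi^2}$ with this behavior. Two independent balanced bipartitions of $4j$ points have $\delta=1$, and they are joined by $j$ swaps with $\delta\le2/j$ each. For $p>2$ we have $j(2/j)^{p/2}\to0$. Hence $d_{\chi^2}^{\,p}$ is not within any universal factor of a metric.

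All the inequalities extend to finite-valued random variables on a common probability space. A joint distribution with rational probabilities is realized by clusterings of some $[n]$, and the general case follows by continuity. For variables taking $K\ge2$ values each, Cramér's coefficient satisfies $\delta=(K-1)(1-V^2)$. Theorem 5 becomes

$$1-V^2(X_0,X_N)\le\frac98\sum_{i=1}^N\big[1-V^2(X_{i-1},X_i)\big].$$

For binary variables, $V^2$ is the squared correlation $r^2$. As an illustration, take a chain of 16 steps with $r^2\ge0.99$ at each step. If the variables are Gaussian, the two ends can be independent, since $16\arcsin(0.1)>\pi/2$. If they are binary, the ends must have $r^2\ge0.82$, whatever the marginals.

Two questions remain open. The least uniform distortion with which $\delta$ embeds in $\ell_1$ lies between $9/8$ and 2, and we have not determined it. We also do not know whether the shortest-chain metric $\rho$ on the full space of clusterings can be computed in polynomial time.
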